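# LOWER BOUNDS FOR MULTIPLIER SEARCH IN A SINGLY CONSTRAINED QUADRATIC PROGRAM

Claude

*Autonomous unpublished manuscript*

Many methods for a singly constrained quadratic program in $n$ variables see the data only through sums, maxima and minima of $n$ terms, one for each variable. We allow the terms to be arbitrary semialgebraic functions, chosen adaptively, and count the queries needed in the worst case to find the exact multiplier for real data. A deterministic method needs at least $n/3-1$ queries, and a randomized method that treats all variables alike needs at least $(n-5)/6$. Even with random choices, order statistics and presorted data, $\frac16\log_2 n-O(1)$ queries are needed. All three bounds are tight up to constant factors.

*Key words:* Quadratic Programming, Continuous Quadratic Knapsack, Lower Bounds, Query Complexity, Matroid Union.

## 1. Introduction

Let $D$ be a diagonal matrix with positive diagonal entries $d_1,\dots,d_n$, and let $b\ge0$. We study the program

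$$\min\quad \tfrac12x'Dx-a'x, \tag{1}$$

$$\text{s.t.}\quad \sum_jx_j=c, \tag{2}$$

$$0\le x\le b. \tag{3}$$

It is solved once we know a multiplier $\lambda^*$ with $g(\lambda^*)=c$, where

$$g(\lambda)=\sum_j\max\{\min((a_j-\lambda)/d_j,\ b_j),\ 0\}.$$

Helgason, Kennington and Lall [9] sort the $2n$ breakpoints of $g$ and locate $\lambda^*$ with about $\log_2 2n$ evaluations of this sum. Brucker [4] obtains linear time by using medians in place of the sort, and Pardalos and Kovoor [13] also give a randomized version.

A second family of methods avoids sorting, medians and sampling. It includes variable fixing [3, 12], the secant method [7] and Newton's method [5]. Each iteration forms a few sums or extreme values over the variables, which suits parallel and distributed computation. The known guarantees that depend on $n$ alone, however, allow a linear number of iterations. One may ask whether better trial points, higher moments, or some other choice of sums would recover the logarithmic count of [9].

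We answer this for all methods whose queries are sums, maxima or minima of $n$ terms, the $j$th term being any semialgebraic function of the $j$th datum and the earlier answers. We show the following for exact solution with real data.

(i) A deterministic method needs $n/3-1$ queries, even for projection onto the unit simplex, where $n$ queries suffice to read the entire input.

(ii) The bound remains linear for randomized methods that use the same function for every $j$.

(iii) If we allow randomization, different functions for different $j$, arbitrary order statistics and presorted data, then order $\log n$ queries are still needed.

Thus the number of evaluations in [9] is optimal up to a constant factor, and no deterministic choice of sums can replace the sort. The bounds count queries, not running time. They also require data of unbounded precision, since bisection is fast on short integers.

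Quadratic worst cases for particular algorithms are discussed by Condat [6] and by Liu, Xie and Yang [11]. We know of no earlier lower bound for the whole class above. Arguing from a highly degenerate input goes back to Rabin's bound for analytic sign tests [14], and Ting and Yao [16] showed that randomization gives an exponential saving for finding a maximum with such tests. Rank arguments for real-valued messages go back to Abelson [1]. These results do not apply directly here, because one sum verifies a proposed $\lambda^*$, and near almost every input one sum computes it. Wagstaff et al. [17] treat continuous sums fixed in advance. Kuhn, Locher and Wattenhofer [10] prove a logarithmic bound for distributed selection when the data are used only in comparisons.

## 2. Characterization of the answers

For the lower bounds it is enough to take $D=I$, $c=1$ and $b_j=2$, with $n\ge2$. This is the case of Held, Wolfe and Crowder [8]. The input is $a\in\mathbb R^n$, and $\lambda^*(a)$ is the unique root of

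$$\sum_j\max\{a_j-\lambda,\ 0\}=1. \tag{4}$$

A *method of length $q$* obtains answers $s_1,\dots,s_q$ and outputs a function of them. The answer $s_r$ is either the sum or the $k$th largest of the numbers

$$h_{rj}(a_j,s_1,\dots,s_{r-1}),\qquad j=1,\dots,n. \tag{5}$$

A query of the second type is a *selection*, and it is an *extreme* if $k=1$ or $k=n$. The type and the value of $k$ may depend on the earlier answers. A method is *symmetric* if $h_{rj}$ does not depend on $j$.

We require the $h_{rj}$, the rule choosing the type and $k$, and the output to be semialgebraic. This means that their graphs are finite Boolean combinations of polynomial inequalities. They may be discontinuous, and there is no limit on degrees or numbers of pieces. Any bounded number of arithmetic operations, root extractions and comparisons between queries is therefore allowed. A flag recording that variable $j$ has been fixed is a function of the arguments in (5), so it is allowed too. Some restriction on (5) is necessary, since otherwise one sum could interleave the digits of all the $a_j$.

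A *cell* is a nonempty set $F$ consisting of all inputs with prescribed signs of the numbers $a_j-\lambda^*(a)$. Let $A$ be the set of indices with positive sign, $C$ the set with sign zero, and $R$ the complement of $C$. Then $A\ne\emptyset$, and $F$ is relatively open in the affine space

$$a_j=\lambda\quad(j\in C),\qquad\text{where }\ \lambda=\Big(\sum_{i\in A}a_i-1\Big)\Big/|A|. \tag{6}$$

On $F$ we have $\lambda=\lambda^*$, and the $a_j$ with $j\in R$ serve as coordinates.

To *release* an index of $C$ *upward* or *downward* is to give it a positive or negative sign. A cell obtained by releasing indices has points arbitrarily near any point of $F$. To find one, move the released $a_j$ slightly, and adjust one $a_i$ with $i\in A$ so that (4) keeps its root.

Fix finitely many methods, and let $K$ be the countable field generated by the coefficients of their defining polynomials. Call a set or function *definable* if it is semialgebraic with coefficients in $K$. By the Tarski–Seidenberg theorem [2, Chapter 2], anything expressed from definable objects by logical connectives and real quantifiers is definable. This includes compositions, derivatives and rank conditions. A function is *Nash* at a point if it is analytic and definable on an open box containing that point.

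A point $p\in F$ is *generic* if the $p_j$, $j\in R$, are algebraically independent over $K$. Such points are dense in $F$. A nonzero polynomial over $K$ has constant sign near an algebraically independent tuple, which gives the following principle.

**(G)** *A definable condition that holds at a generic point of $F$ holds at all nearby points of $F$.*

Let $\Omega$ be the set of admissible inputs, either $\mathbb R^n$ or the cone $a_1\le\dots\le a_n$. A *description* of a method at $p\in\Omega$, of length $r\le q$, is a system

$$S_i(a)=\sum_j\varphi_{ij}\big(a_j,S_1(a),\dots,S_{i-1}(a)\big),\qquad i=1,\dots,r, \tag{7}$$

with two properties. Each $\varphi_{ij}$ is Nash at the argument belonging to $a=p$. Also, $S=(S_1,\dots,S_r)$ gives the first $r$ answers for all $a\in\Omega$ near $p$.

Note that $S$ is analytic on a full neighborhood of $p$ in $\mathbb R^n$, and that (7) remains a description at nearby points. We write $\varphi_{ij}(t,s)$, although only $s_1,\dots,s_{i-1}$ occur. Put

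$$\gamma_j(a)=\big(\partial_t\varphi_{ij}(a_j,S(a))\big)_{i=1}^r,\qquad v_j^-=(\gamma_j,0),\qquad v_j^+=(\gamma_j,1),$$

and let $e=(0,\dots,0,1)\in\mathbb R^{r+1}$. Set $v_j=v_j^+$ for $j\in A$ and $v_j=v_j^-$ for $j\in R\setminus A$. Since (7) is triangular, the derivative of $S$ in a direction $\delta$ vanishes exactly when $\sum_j\gamma_j\delta_j=0$.

The *weight* $w(E)$ of a finite indexed family of vectors is the largest total size of three disjoint linearly independent subfamilies. The matroid union theorem of Edmonds and Nash-Williams [15, Chapter 42] states that $w$ is a matroid rank function and that

$$w(E)=\min_{X\subseteq E}\big(|E\setminus X|+3\dim\operatorname{span}X\big). \tag{8}$$

Let $\nu$ be the weight of $\{v_j(p):j\in R\}$. Since $A\ne\emptyset$,

$$1\le\nu\le3(r+1)\le 3q+3. \tag{9}$$

For $j\in C$, a vector $v_j^\pm(p)$ is *new* if adjoining it to this family raises the weight. The description is *saturated* if no vector is new. We shall show that the answers in a saturated description do not reveal whether the input lies in $F$.

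**Proposition 1.** *Suppose that for some $i\in C$ neither $v_i^+$ nor $v_i^-$ is new. Then there are a subspace $L$ containing $e$ and disjoint sets $B_1,B_2,B_3\subseteq R$, each indexing a basis of $L$, such that a vector $v_j^\pm$, $j\in C$, is new exactly when it lies outside $L$. In particular, for each $j\in C$, both $v_j^+$ and $v_j^-$ are new or neither is.*

**Proof.** Let $E$ consist of the $v_j$, $j\in R$, together with those $v_j^\pm$, $j\in C$, that are not new. Since $w$ is a matroid rank function, $w(E)=\nu$. Let $X$ attain the minimum in (8), and let $L$ be its span. Choose disjoint independent families $I_1,I_2,I_3$ of total size $\nu$ among the $v_j$, $j\in R$. Then

$$\nu=\sum_k|I_k\setminus X|+\sum_k|I_k\cap X|\le|E\setminus X|+3\dim L=\nu.$$

Hence each $I_k\cap X$ is a basis of $L$, and we let $B_k$ be its index set. Equality also shows that $E\setminus X\subseteq I_1\cup I_2\cup I_3$. Thus every $v_j^\pm$, $j\in C$, that is not new lies in $L$, and so does $e=v_i^+-v_i^-$.

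Conversely, a vector of $L$ can be adjoined to both $E$ and $X$ without changing the expression minimized in (8). It is therefore not new. ∎

In the next three propositions we assume that $p\in\Omega$ is generic in $F$, that $C\ne\emptyset$, and that the description (7) is saturated.

**Proposition 2.** *Let $J\subseteq R$ with $|J|\le2$. For every $(a,\mu)\in\mathbb R^n\times\mathbb R$ near $(p,\lambda^*(p))$ there is $y\in F$ with*

$$S(y)=S(a),\qquad\lambda^*(y)=\mu,\qquad y_j=a_j\quad(j\in J).$$

*Moreover, $y\to p$ as $(a,\mu)\to(p,\lambda^*(p))$.*

**Proof.** Take $B_1,B_2,B_3$ from Proposition 1, and let $Y$ be their union. By (G), at every $y\in F$ near $p$ these sets index bases of one subspace $L(y)$, and $L(y)$ contains $e$ and all $v_j^-(y)$, $j\in C$. Define

$$H_j(t,s)=\big(\varphi_{1j}(t,s),\dots,\varphi_{rj}(t,s),\ \epsilon_jt\big),$$

where $\epsilon_j=1$ for $j\in A$ and $\epsilon_j=0$ otherwise. We first prove that

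$$H_j(t,S(y))-H_j(t',S(y))\in L(y)\qquad(j\in Y\cup C) \tag{10}$$

for all $y\in F$ near $p$ and all $t,t'$ in a fixed interval about $p_j$.

Consider the map $a\mapsto(S(a),a_{R\setminus Y})$ on $F$. By (6), its derivative annihilates exactly those directions for which $\delta_j=0$ on $R\setminus Y$, $\delta_j=\delta\lambda$ on $C$, and

$$\sum_{j\in Y}v_j\delta_j+\Big(\sum_{j\in C}v_j^--|A|e\Big)\delta\lambda=0.$$

All the coefficient vectors lie in a subspace with basis $B_1$. Hence $\delta\lambda$ and the $\delta_j$, $j\in B_2\cup B_3$, can be chosen freely and determine the rest. By the constant rank theorem, the level set $Z$ of this map through $y$ is a manifold with local coordinates $a_{B_2},a_{B_3},\lambda^*$.

On $Z$ the value of $S$ is fixed, so $v_j$ depends only on $a_j$. Thus $L(a)$ is a function of $a_{B_2}$ alone, and also a function of $a_{B_3}$ alone. It is therefore constant on $Z$ near $y$.

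Each $a_j$ with $j\in B_2\cup B_3\cup C$ ranges over an interval on this part of $Z$. Exchanging $B_1$ and $B_2$ shows the same for $j\in B_1$. So for $j\in Y\cup C$ we have $\partial_tH_j(t,S(y))\in L(y)$ on an interval of values of $t$. By analyticity this holds on the whole interval of definition, and integration gives (10).

Now choose $B\in\{B_1,B_2,B_3\}$ disjoint from $J$. Choose a coordinate projection $\pi:\mathbb R^{r+1}\to\mathbb R^{|B|}$ that is injective on $L(p)$. It is then injective on $L(y)$ for $y\in F$ near $p$. Given $(a,\mu,s)$ near $(p,\lambda^*(p),S(p))$, put $z_j=\mu$ for $j\in C$ and $z_j=a_j$ for $j\in R\setminus B$. Determine $z_B$ from the equation $\pi\Delta=0$, where

$$\Delta=\sum_j\big[H_j(z_j,s)-H_j(a_j,s)\big]+\Big(\sum_{j\in A}a_j-|A|\mu-1\Big)e.$$

At the base point $z=p$ is a solution, and the derivative with respect to $z_B$ has the independent columns $\pi v_j$, $j\in B$. The implicit function theorem gives a continuous solution $z(a,\mu,s)$.

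Suppose that $s=S(y)$ for some $y\in F$ near $p$. Then $\Delta\in L(y)$ by (10), and so $\Delta=0$. The last component reads $\sum_{j\in A}z_j-|A|\mu=1$. As $z$ is near $p$, it follows that $z\in F$ and $\lambda^*(z)=\mu$. The other components read

$$\sum_j\varphi_{ij}(z_j,s)=\sum_j\varphi_{ij}(a_j,s),\qquad i=1,\dots,r. \tag{11}$$

If $s$ agrees with $S(a)$ in its first $k-1$ entries, where $k\le r$, then (7), (11) and induction on $i$ give $S_i(z)=S_i(a)$ for $i\le k$. Set $y^0=p$ and $y^k=z(a,\mu,S(y^{k-1}))$. Then $y^{r+1}$ has all the required properties. ∎

Combining (G) with Proposition 2 gives a second principle. When one of the indices below, say $j$, belongs to $C$, we apply the proposition with $\mu=a_j$.

**(G′)** *A definable condition on $(a_i,a_j,S(a))$ that holds at $p$ holds for all $a\in\mathbb R^n$ near $p$, provided $i$ and $j$ are not two distinct members of $C$.*

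**Proposition 3.** *For every definable $h:\mathbb R^{r+1}\to\mathbb R$ and every $j$, there is a function $\varphi$, Nash at $(p_j,S(p))$, such that*

$$h(a_j,S(a))=\varphi(a_j,S(a))\quad\text{for all }a\in\mathbb R^n\text{ near }p.$$

*The function $\varphi$ can be chosen to depend only on $h$ and the point $(p_j,S(p))$.*

**Proof.** Write $\tau(a)=(a_j,S(a))$. Let $\xi(a)$ be a maximal list of components of $\tau$ whose values at $p$ are algebraically independent over $K$. Every component of $\tau(p)$ is algebraic over $K(\xi(p))$. So is $h(\tau(p))$, because it is the only real number satisfying certain polynomial sign conditions over $K(\tau(p))$.

Each of these numbers is a simple root of its minimal polynomial. After clearing denominators, the implicit function theorem gives maps $\psi$ and $\psi_0$, Nash at $\xi(p)$, with

$$\psi(\xi(p))=\tau(p),\qquad\psi_0(\xi(p))=h(\tau(p)).$$

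By (G′), the polynomial equations for the components of $\tau$ hold for all $a$ near $p$. Local uniqueness of simple roots gives $\tau=\psi\circ\xi$ there. The definable identity $h\circ\psi=\psi_0$ holds at the algebraically independent tuple $\xi(p)$, and hence near it. Therefore $h\circ\tau=\psi_0\circ\xi$ near $p$. We take $\varphi$ to be $\psi_0$ applied to the chosen components. ∎

**Proposition 4.** *If $r=q$, the output agrees with a Nash function for all $a\in\Omega$ near $p$. If $r<q$, one of the following holds.*

(a) *The description extends to one of length $r+1$ at $p$.*

(b) *$\Omega=\mathbb R^n$, and near $p$ the next answer is $\varphi(t,S(a))$, where $t$ is a fixed order statistic of $\{a_j:j\in T\}$ for a nonempty $T\subseteq C$, and $\varphi$ is Nash with $\partial_t\varphi\ne0$. If the query is an extreme, $t$ is the largest or the smallest of these numbers.*

*If $\Omega=\mathbb R^n$ and the method is symmetric, we can take $\varphi_{r+1,j}$ to be the same for all $j\in C$ in* (a), *and $T=C$ in* (b).

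**Proof.** The statement about the output follows from Proposition 3. Let $r<q$. The same proposition shows that the type of the next query and the value of $k$ are constant near $p$. It also shows that the terms (5) have the form $u_j(a)=\varphi_j(a_j,S(a))$ with $\varphi_j$ Nash. For a symmetric method we take the same $\varphi_j$ for all $j\in C$. If the query is a sum, we have (a).

If it is a selection, let $T$ be the set of indices $j$ for which $u_j(p)$ is the selected value. Near $p$ the answer is a fixed order statistic of $\{u_j:j\in T\}$, and it is an extreme one if the query is an extreme.

*Case* 1: *$T$ contains some $i\in R$.* By (G′), $u_j=u_i$ near $p$ for every $j\in T$. The answer is a sum with the single nonzero term $u_i$, so (a) holds.

In the remaining cases $T\subseteq C$. Fix $i\in T$ and put $\varphi=\varphi_i$. For $j\in T$ the identity $\varphi_j(a_j,S(a))=\varphi(a_j,S(a))$ holds at $p$, and by (G′) it holds near $p$.

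*Case* 2: *$T\subseteq C$ and $\partial_t\varphi(p_i,S(p))=0$.* By (G) and Proposition 2, $\partial_t\varphi(\mu,S(a))=0$ for all $(a,\mu)$ near $(p,\lambda^*(p))$. Hence the answer is $\varphi(\mu_0,S(a))$ for a fixed rational $\mu_0$ close to $\lambda^*(p)$. Assigning this single term to an index of $R$ gives (a).

*Case* 3: *$T\subseteq C$ and $\partial_t\varphi(p_i,S(p))\ne0$.* Now $\varphi$ is locally strictly monotone in $t$, so the answer has the form stated in (b). If $\Omega=\mathbb R^n$, we have (b). If $\Omega$ is the sorted cone, the order statistic is $a_j$ for a fixed $j$, and we have (a).

In Cases 1 and 2 the terms assigned to $C$ are all zero. For a symmetric method the values $u_j(p)$, $j\in C$, coincide, so $T=C$ in Case 3. ∎

## 3. Lower bounds

A *randomized method* of length $q$ is a probability distribution on countably many methods of length $q$, such as coin tosses produce. It is symmetric if all these methods are. Its *reliability* on $\Omega$ is the infimum over $a\in\Omega$ of the probability that it outputs $\lambda^*(a)$. Put

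$$\beta(m,q)=2^{-m}\sum_{i=0}^{3q+2}\binom mi.$$

**Theorem 1.** *A deterministic method that uses only sums and extremes, and outputs $\lambda^*(a)$ for every $a\in\mathbb R^n$, has length $q\ge n/3-1$.*

**Theorem 2.** *A randomized symmetric method of length $q$ that uses only sums and extremes has reliability at most $\beta(n-1,q)$ on $\mathbb R^n$. In particular, reliability above $1/2$ requires $q\ge(n-5)/6$.*

**Theorem 3.** *Let $m=\lfloor\log_2n\rfloor$. A randomized method of length $q$ that uses sums and arbitrary selections has reliability at most $\beta(m,q)$ on sorted inputs. In particular, reliability above $1/2$ requires $q\ge(m-4)/6$, and reliability $1$ requires $q\ge(m-2)/3$.*

The three proofs share one construction. Given finitely many methods of length $q$, we build a complete binary tree. Each node carries a cell, a generic point $p\in\Omega$ of that cell, and a description of each method at $p$. At the root, $A=\{n\}$ and the descriptions are empty. The leaves have $C=\emptyset$ and lie in distinct cells.

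At an internal node, we extend each description by Proposition 4(a) for as long as it is saturated and that alternative applies. The method is then in one of three states.

- It is *finished*: its description is saturated and has length $q$.
- Its description has a new vector.
- It is *blocked*: its description is saturated and Proposition 4(b) holds.

A finished method is regarded as finished throughout the subtree.

The cells of the two children are obtained by releasing indices, as specified below. Their generic points are chosen so close to $p$ that every local formula obtained at this node or its ancestors remains valid near them. We also require every linearly independent family of vectors $v_j^\pm$ to remain independent. These are finitely many open conditions. Extending a description adds a coordinate to the vectors and also preserves independence. Hence $\nu$ never decreases down the tree. We shall choose the releases to ensure the following property.

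**(P)** *At each internal node, each unfinished method has a strictly larger value of $\nu$ at one of the two children.*

**Proposition 5.** *If the tree has height $m$ and satisfies* (P), *then each of the methods is correct on at most a fraction $\beta(m,q)$ of the leaves.*

**Proof.** Suppose a method becomes finished at some node. Its output is then given by one Nash function $\theta$ on a box containing all leaves below that node. If it is correct at such a leaf, then

$$\theta(a)=\Big(\sum_{j\in A}a_j-1\Big)\Big/|A|$$

holds at the leaf, with the set $A$ of that leaf. The cell of the leaf is open in $\mathbb R^n$. By (G) and analyticity, the identity holds on the whole box. Distinct leaves have distinct sets $A$ and give distinct affine functions. So the method is correct on at most one leaf below the node.

Now consider a node of height $h$, and put $t=3q+3-\nu$, which is nonnegative by (9). We claim that the method is correct on at most $\sum_{i\le t}\binom hi$ leaves below the node. This is clear if $h=0$ or the method is finished. Otherwise (P) and induction bound the number by

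$$\sum_{i\le t-1}\binom{h-1}i+\sum_{i\le t}\binom{h-1}i=\sum_{i\le t}\binom hi.$$

At the root $t\le3q+2$, which gives the result. ∎

For a randomized method, apply Proposition 5 to finitely many of its members with total probability at least $1-\eta$. At some leaf the probability of a correct output is then at most $\beta(m,q)+\eta$. As $\eta>0$ is arbitrary, the reliability is at most $\beta(m,q)$. Also, $\beta(m,q)\le1/2$ when $3q+2<m/2$, and $\beta(m,q)<1$ when $3q+2<m$. It remains to construct the trees.

**Proof of Theorem 1.** Take $\Omega=\mathbb R^n$, and $C=\{1,\dots,n-1\}$ at the root. At each internal node we release a single index $j$, upward in one child and downward in the other. The height is $n-1$.

*Case* 1: *The method is finished.* Choose any $j\in C$.

*Case* 2: *Some $v_j^+$ or $v_j^-$ is new.* Choose this $j$. Then $\nu$ increases at the child with the corresponding sign.

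*Case* 3: *The method is blocked.* Choose any $j\in T$. Suppose that $t$ in Proposition 4(b) is the largest of the $a_i$, $i\in T$. Near the point of the upward child, $a_j$ is strictly the largest, so the next answer is $\varphi(a_j,S(a))$. At that child we extend the description by this single term. The added coordinate is nonzero in $v_j$ and zero in every other $v_i$, so $\nu$ increases. If $t$ is the smallest, we argue in the same way at the downward child. The remaining child inherits the description unchanged.

Thus (P) holds. Since the method is correct on every leaf, $3q+2\ge n-1$. ∎

**Proof of Theorem 2.** Use the same construction, but always release the smallest index $j$ of $C$. For each method, the functions $\varphi_{ik}$ are the same for all $k\in C$ at every node. This follows from the last statement of Proposition 4, because the term added in Case 3 above belongs to an index that has just left $C$.

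The coordinates $p_k$, $k\in C$, are also equal. Hence $v_k^+$ and $v_k^-$ do not depend on $k\in C$. If a method has a new vector, then $v_j^+$ or $v_j^-$ is new. If it is blocked, then $j\in T=C$. The same index $j$ therefore gives (P) for all the methods at once. ∎

**Proof of Theorem 3.** Take $\Omega$ to be the sorted cone, so that no method is ever blocked. At a node of height $h$, the set $C$ consists of $2^h-1$ consecutive indices. Larger indices have positive sign and smaller ones have negative sign. At the root, $C=\{n-2^m+1,\dots,n-1\}$.

Let $i$ be the middle index of $C$. One child releases upward all $j\in C$ with $j\ge i$. The other releases downward all $j\in C$ with $j\le i$. We use only sorted points with no ties outside $C$. They form a relatively open part of each cell, and a child's cell has such points arbitrarily near the point of its parent.

Every unfinished method has a new vector. If $v_i^+$ or $v_i^-$ is new, then $\nu$ increases at the corresponding child. Otherwise Proposition 1 gives an index $j\in C$ for which both $v_j^+$ and $v_j^-$ are new. One of the children releases $j$, and $\nu$ increases there. Thus (P) holds for a tree of height $m$. ∎

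Three further consequences follow. First, $\beta(m,q)\to0$ as $m\to\infty$ when $q\le(1/6-\varepsilon)m$ for a fixed $\varepsilon>0$. Consider a randomized method that is always correct but has variable length. Cutting it off after $q$ queries shows that its worst-case expected length is at least $(1/6-o(1))n$ in the setting of Theorem 2, and at least $(1/6-o(1))\log_2n$ in that of Theorem 3.

Second, a method that errs at a leaf errs on a neighborhood of it, by (G). The hard inputs may therefore be taken rational and free of ties, although we give no bound on their length.

Third, suppose that a method only computes each optimal $x_j$ as a semialgebraic function of $a_j$ and the answers. One more query then gives $\lambda^*=\max_j(a_j-x_j)$, so the bounds on length decrease by at most one.

## 4. Algorithms

We now check that known techniques attain each bound up to a constant factor.

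For (4), the $n$ power sums $\sum_ja_j^r$, $r=1,\dots,n$, determine the $a_j$ up to order and hence determine $\lambda^*$. This is a deterministic symmetric method of length $n$, which matches Theorems 1 and 2.

With selections, the binary search of [9] matches Theorem 3. Let $a_{(k)}$ be the $k$th largest datum. One selection and one sum give $g(a_{(k)})$. Thus $\lceil\log_2n\rceil$ steps find the largest $k$ with $g(a_{(k)})<1$, and then

$$\lambda^*=a_{(k)}-\frac{1-g(a_{(k)})}{k}.$$

One further selection is needed if $k=1$.

A logarithmic count is also possible with sums and extremes alone, if the method is both randomized and unsymmetric. The following form of the random breakpoint search (compare [13]) applies to the general program (1)–(3). Here the $j$th term of a query may use $a_j$, $b_j$ and $d_j$.

**Randomized algorithm for $\lambda^*$**

*Step* 0. *Initialization.* With three queries obtain $\lambda_1=\min_j(a_j-d_jb_j)$, $\lambda_2=\max_ja_j$ and $g_1=\sum_jb_j$, and put $g_2=0$. If $c\notin[0,g_1]$, report infeasibility. If $c=0$, return $\lambda_2$. Label the $2n$ breakpoints $a_j$ and $a_j-d_jb_j$ by a random permutation of $1,\dots,2n$.

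*Step* 1. *Choose a breakpoint.* With one maximum, find the largest label of a breakpoint in the open interval $(\lambda_1,\lambda_2)$. If there is none, go to Step 3.

*Step* 2. *Narrow the interval.* With one sum read this breakpoint $y$, and with another compute $g(y)$. If $g(y)\ge c$, replace $(\lambda_1,g_1)$ by $(y,g(y))$. Otherwise replace $(\lambda_2,g_2)$ by $(y,g(y))$. Return to Step 1.

*Step* 3. *Interpolate.* Return $\lambda_1+(\lambda_2-\lambda_1)(g_1-c)/(g_1-g_2)$.

We have $g_1\ge c>g_2$ throughout, and $g$ is affine on the final interval, so the output is correct.

To count the queries, list the breakpoints with $g\ge c$ in decreasing order. The $i$th is chosen only if its label exceeds those of the preceding $i-1$, which has probability $1/i$. The same holds for the remaining breakpoints in increasing order. Hence Step 2 is executed at most $2(1+\ln2n)$ times in expectation, and the expected number of queries is at most $6\ln2n+10$.

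Table 1 collects the results. The order of growth is settled in each row, and the best leading constants remain open.

**Table 1**
Worst-case number of semialgebraic queries needed to solve (4) exactly

| Queries | Method | Lower bound | Upper bound |
|---|---|---|---|
| Sums, extremes | Deterministic | $n/3-1$ | $n$ |
| Sums, extremes | Randomized, symmetric* | $(\frac16-o(1))n$ | $n$ |
| Sums, extremes | Randomized* | $(\frac16-o(1))\log_2n$ | $6\ln2n+10$ |
| Sums, selections | Deterministic | $\frac13\log_2n-1$ | $2\lceil\log_2n\rceil+1$ |
| Sums, selections | Randomized* | $(\frac16-o(1))\log_2n$ | $2\lceil\log_2n\rceil+1$ |

\* Expected number for a method that is always correct.
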